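# Joint versus separable perturbations of supinf problems with constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study supinf problems with finite value on complete metric spaces $X$ and $Y$. The objective function is upper semicontinuous, and continuous in the second variable; the constraint mapping is lower semicontinuous with nonempty closed images. Such a problem is known to be solvable after a dense set of bounded continuous perturbations, whether these are joint, $u(x,y)$, or separable, $q(x)+p(y)$. We show that Baire category distinguishes the two classes. Most joint perturbations always give a nonempty compact solution set. Most separable perturbations give a solution for all such data if and only if $X$ is scattered or $Y$ is compact. In either class, well-posedness is generic for all such data if and only if $X$ is scattered or $Y$ is a singleton. For continuous objective functions and non-scattered $X$, the corresponding condition is that $Y$ be compact and zero-dimensional (separable perturbations) or, among $\sigma$-compact spaces, zero-dimensional (joint perturbations).

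Mathematics Subject Classification (2020): 90C47, 90C48, 49K40, 54E52

Keywords: Constrained supinf problem, Generic variational principle, Separable perturbation, Well-posedness, Scattered space.

## 1 Introduction

Let $X$ and $Y$ be nonempty complete metric spaces (Example 1 at the end is the only exception). We deal with the problems

$$(P_u)\qquad \sup_{x\in X}\inf_{y\in Kx}\{f(x,y)+u(x,y)\},$$

where $f:X\times Y\to[-\infty,+\infty]$ and $K:X\rightrightarrows Y$ are fixed and $u$ is a bounded continuous perturbation. One may think of a leader who announces $x$, and of a follower who replies with the feasible $y$ that is worst for the leader. Put

$$f_u=f+u,\qquad v_u(x)=\inf_{y\in Kx}f_u(x,y),\qquad V_u=\sup_{x\in X}v_u(x).$$

The *solution set* $S(u)$ consists of the couples $(x,y)$ with $y\in Kx$ and $f_u(x,y)=v_u(x)=V_u$. We call $(f,K)$ *admissible* if it meets the four assumptions of Gaumont, Kamburova and Revalski [6]:

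- (A1) $f$ is upper semicontinuous (usc) on $X\times Y$;
- (A2) $K$ is lower semicontinuous (lsc) and has nonempty closed images;
- (A3) the unperturbed value $V_0$ is finite;
- (A4) $f(x,\cdot)$ is lsc for each $x\in X$.

Write $C(Z)$ for the Banach space of bounded continuous real functions on $Z$. Two perturbation spaces appear in [6]. The first is the space $\mathcal J=C(X\times Y)$ of *joint* perturbations. The second is the space $\mathcal S=C(X)\times C(Y)$ of *separable* ones, in which $(q,p)$ acts as $q(x)+p(y)$ and has norm $\|q\|+\|p\|$. The letter $\mathcal P$ stands for either space. A property is *generic* in $\mathcal P$ if it holds on a dense $G_\delta$-subset.

Following Kenderov and Lucchetti [8], a sequence $(x_n,y_n)$ with $y_n\in Kx_n$ is *optimizing* if both $v_u(x_n)$ and $f_u(x_n,y_n)$ tend to $V_u$. The problem is *well-posed* if it has a unique solution and all optimizing sequences converge to it. In the spirit of Furi and Vignoli [5], we say that $(P_u)$ is *compactly well-posed* if $S(u)=\{x_0\}\times R$ with $R$ nonempty and compact, and every optimizing sequence has a subsequence converging to a solution.

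For admissible data, the set $\{u:S(u)\neq\emptyset\}$ is dense in both $\mathcal J$ and $\mathcal S$ [6, Theorem 2]; the unconstrained case is in [9]. The strongest generic result known to us is [7, Theorems 3.3 and 3.4], which extends a theorem of [8] for $f\equiv0$. It gives generic well-posedness in both spaces when $f$ is continuous and $K$ is both usc and lsc with compact images. There $X$ and $Y$ may be completely regular, provided the graph of $K$ has a dense completely metrizable subspace. These hypotheses make $v_u$ continuous. A related principle for parametric minimization, due to Topalova and Zlateva [12], also works under hypotheses that make the value function continuous.

In [6] and [7] the two perturbation spaces satisfy the same theorems, with essentially the same proofs. We ask whether they really are interchangeable: *under (A1)–(A4) alone, does a typical joint perturbation do anything that a typical separable one does not?*

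It does, and we determine when. Recall that $X$ is *scattered* if each of its nonempty subsets has a relatively isolated point. For scattered $X$, well-posedness is generic in both spaces for all admissible pairs. For every other $X$, Theorems 1–4 give the following necessary and sufficient conditions on $Y$.

| Generic property | in $\mathcal J$ | in $\mathcal S$ |
|---|---|---|
| existence, for all admissible pairs | no condition | $Y$ compact |
| well-posedness, for all admissible pairs | $Y$ a singleton | $Y$ a singleton |
| well-posedness, for all admissible pairs with continuous $f$ | $Y$ zero-dimensional (necessity proved for $\sigma$-compact $Y$) | $Y$ compact and zero-dimensional |

In particular, there is a continuous unconstrained problem on $[0,1]\times\mathbb N$ that is well-posed after most joint perturbations and has no solution after most separable ones.

The reason for the difference is Lemma 5. A noncompact set of nearly optimal replies is the obstruction to existence. A joint perturbation can use those same replies to punish every deviation of the leader, however small, by a fixed amount. The leader's choice is then frozen, and only an ordinary minimization problem remains.

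## 2 Preliminaries

In this section $(f,K)$ is admissible. All metrics are denoted by $d$, the product $X\times Y$ carries the maximum metric, and $B(z,r)$ is an open ball. For $\varepsilon>0$ put

$$A_u(\varepsilon)=\{x:v_u(x)>V_u-\varepsilon\},\qquad Q_u(x,\varepsilon)=\{y\in Kx:f_u(x,y)<V_u+\varepsilon\},$$

$$\Omega_u(\varepsilon)=\{(x,y):x\in A_u(\varepsilon),\ y\in Q_u(x,\varepsilon)\}.$$

These sets are nonempty, $A_u(\varepsilon)$ is the projection of $\Omega_u(\varepsilon)$ to $X$, and $S(u)=\bigcap_{\varepsilon>0}\Omega_u(\varepsilon)$. A feasible sequence is optimizing exactly when it is eventually in each $\Omega_u(\varepsilon)$. If $\|w-u\|\le r$, then

$$|V_w-V_u|\le r,\qquad A_w(\varepsilon)\subset A_u(\varepsilon+2r),\qquad \Omega_w(\varepsilon)\subset\Omega_u(\varepsilon+2r).\tag{1}$$

The first lemma is the local form of [6, Lemma 3].

**Lemma 1** *If $W\subset Y$ is open and $t\in\mathbb R$, then the set $\{x: f_u(x,y)<t\text{ for some }y\in Kx\cap W\}$ is open. In particular, $v_u$ is usc.*

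**Proof** Let $y_0\in Kx_0\cap W$ and $f_u(x_0,y_0)<t$. By (A1), $f_u<t$ on an open rectangle $U\times W'$ around $(x_0,y_0)$ with $W'\subset W$. By (A2), $Kx$ meets $W'$ for all $x$ near $x_0$. ∎

**Lemma 2** *Let $U$ be an open neighbourhood of a point $x_0\in A_u(\varepsilon)$. There is $q\in C(X)$ with $-\varepsilon\le q\le0$ such that $w=u+q$ has the following properties. First, $V_w\ge v_u(x_0)$. Second, for all sufficiently small $\eta>0$ we have $\Omega_w(\eta)\subset\Omega_u(\varepsilon)$, and every $(x,y)\in\Omega_w(\eta)$ satisfies*

$$x\in U,\qquad v_u(x)>v_u(x_0)-\eta,\qquad f_u(x,y)<v_u(x)+2\eta.$$

**Proof** Take a continuous $q:X\to[-\varepsilon,0]$ with $q(x_0)=0$ and $q=-\varepsilon$ off $U$. Then $v_w=v_u+q$, so $V_w\ge v_u(x_0)$. Let $\eta\le\min\{\varepsilon/2,\ v_u(x_0)-V_u+\varepsilon\}$ and $(x,y)\in\Omega_w(\eta)$. We have

$$v_u(x)\ge v_w(x)>v_u(x_0)-\eta\ge V_u-\varepsilon.$$

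Since $v_w\le V_u-\varepsilon$ off $U$, this gives $x\in U\cap A_u(\varepsilon)$. Finally, $f_u(x,y)-v_u(x)=f_w(x,y)-v_w(x)<2\eta\le\varepsilon$. ∎

We use the Baire category scheme of Deville, Godefroy and Zizler [1]. For $\delta>0$, let $\mathcal W_\delta$ be the set of $u\in\mathcal P$ such that $\operatorname{diam}\Omega_u(\eta)<\delta$ for some $\eta>0$. Let $\mathcal G_\delta$ be the set of $u\in\mathcal P$ for which there are $\eta>0$ and a finite set $E\subset Y$ such that:

1. $\operatorname{diam}A_u(\eta)\le\delta$;
2. $d(y,E)<\delta$ for every $(x,y)\in\Omega_u(\eta)$;
3. for all $x\in A_u(\eta)$ and $e\in E$ there is $y\in Kx\cap B(e,\delta)$ with $f_u(x,y)<V_u+\delta-\eta$.

The third condition compensates for the fact that $f$ need not be continuous and the graph of $K$ need not be closed.

**Lemma 3** *The sets $\mathcal W_\delta$ and $\mathcal G_\delta$ are open, and $\mathcal W_\delta\subset\mathcal G_\delta$. The problem $(P_u)$ is compactly well-posed for $u\in\bigcap_k\mathcal G_{1/k}$, and well-posed for $u\in\bigcap_k\mathcal W_{1/k}$.*

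**Proof** Suppose that $\eta$ witnesses membership of $u$ in either set and that $\|w-u\|\le\eta/4$. By (1), $\eta/2$ witnesses membership of $w$, with the same $E$. Thus both sets are open. For the inclusion, decrease $\eta$ so that $\eta\le\delta/2$, and let $E$ consist of the second coordinate of one point of $\Omega_u(\eta)$.

Let $u\in\bigcap_k\mathcal G_{1/k}$, with corresponding finite sets $E_k$. By condition 1, completeness and upper semicontinuity, $v_u$ has a unique maximizer $x_0$, and all maximizing sequences converge to it. Let $(x_n,y_n)$ be optimizing. By condition 2 the set $\{y_n\}$ is totally bounded, so a subsequence converges to some $y_*$, and $d(y_*,E_k)\le1/k$ for all $k$. Condition 3 at $x_0$ provides $z_k\in Kx_0$ with

$$d(z_k,y_*)<2/k,\qquad f_u(x_0,z_k)<V_u+1/k.$$

By (A2) and (A4), $y_*\in Kx_0$ and $f_u(x_0,y_*)\le V_u=v_u(x_0)$. Hence $(x_0,y_*)\in S(u)$. Every sequence of solutions is optimizing, so $S(u)$ is compact.

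If $u\in\bigcap_k\mathcal W_{1/k}$, then in addition $S(u)$ has diameter zero and optimizing sequences are Cauchy. ∎

**Lemma 4** *If $u\in\mathcal P$ and $A_u(\eta)$ is a singleton for some $\eta>0$, then $u\in\overline{\mathcal W_\delta}$ for every $\delta>0$.*

**Proof** Let $A_u(\eta)=\{x_0\}$, so that $v_u(x_0)=V_u$. Take $0<r<\eta/3$ and $y_0\in Q_u(x_0,r/2)$. Put

$$p(y)=r\min\{1,3d(y,y_0)/\delta\},\qquad w=u+p.$$

By (1), $A_w(r/2)=\{x_0\}$, and so $V_w=v_w(x_0)<V_u+r/2$. For $(x_0,y)\in\Omega_w(r/2)$ we get $V_u+p(y)\le f_w(x_0,y)<V_u+r$, whence $d(y,y_0)<\delta/3$. Thus $w\in\mathcal W_\delta$, and $r$ is arbitrarily small. ∎

Two standard constructions will be needed. First, a subset of $Y$ that is not totally bounded contains points $z_n$ with mutual distances at least $5\rho$, for some $\rho>0$. By *associated bumps* we mean continuous functions $h_n:Y\to[0,1]$ equal to $1$ on $B(z_n,\rho)$ and to $0$ off $B(z_n,2\rho)$. Their supports are disjoint and form a locally finite family.

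Second, a non-scattered complete metric space contains a copy $\Delta$ of the Cantor set $D=\{0,1\}^{\mathbb N}$. We identify $\Delta$ with $D^m$ or $D^{\mathbb N}$ as convenient, and write $x(n)\in D$ for the coordinates of $x\in\Delta$.

## 3 Generic existence of solutions

Let $(f,K)$ be admissible. We call $u$ *$\varepsilon$-tight* if $Q_u(x,\varepsilon)$ is totally bounded whenever $v_u(x)\ge V_u-\varepsilon$. The next two lemmas treat the non-tight and the tight case. Only the first requires joint perturbations.

**Lemma 5** *If $u\in\mathcal J$ is not $\varepsilon$-tight, there is $w\in\mathcal J$ such that $\|w-u\|\le6\varepsilon$ and $A_w(\varepsilon)$ is a singleton.*

**Proof** Choose $x_*$ such that $v_u(x_*)\ge V_u-\varepsilon$ and $Q_u(x_*,\varepsilon)$ contains a $5\rho$-separated sequence $(z_n)$. Let $h_n$ be associated bumps. By Lemma 1 there are radii $r_n$, strictly decreasing to $0$, such that $Q_u(x,\varepsilon)$ meets $B(z_n,\rho)$ whenever $d(x,x_*)<r_n$. Put $\alpha_n(x)=\min\{1,d(x,x_*)/r_n\}$ and

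$$w(x,y)=u(x,y)-3\varepsilon\Big(\alpha_1(x)+\sum_{n\ge1}\alpha_{n+1}(x)h_n(y)\Big).$$

This function is continuous, $\|w-u\|\le6\varepsilon$, and $v_w(x_*)=v_u(x_*)\ge V_u-\varepsilon$.

Let $x\ne x_*$. If $d(x,x_*)\ge r_1$, then $v_w(x)\le V_u-3\varepsilon$. Otherwise $r_{n+1}\le d(x,x_*)<r_n$ for some $n$, and we can pick $y\in Q_u(x,\varepsilon)\cap B(z_n,\rho)$. Since $\alpha_{n+1}(x)h_n(y)=1$,

$$v_w(x)\le f_u(x,y)-3\varepsilon<V_u-2\varepsilon.$$

In both cases $v_w(x)\le v_w(x_*)-\varepsilon$. Therefore $A_w(\varepsilon)=\{x_*\}$. ∎

The second lemma is a variant of the argument behind Fort's theorem [4] on points of continuity of semicontinuous mappings.

**Lemma 6** *Let $u$ be $\varepsilon$-tight, let $\delta>0$, and let $U_0$ be an open set meeting $A_u(\varepsilon)$. There are a finite set $E\subset Y$ and an open set $U$ meeting $A_u(\varepsilon)$, with $\overline U\subset U_0$ and $\operatorname{diam}U\le\delta$, such that:*

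(a) *$d(y,E)<\delta$ whenever $x\in U$ and $(x,y)\in\Omega_u(\varepsilon)$;*

(b) *$Q_u(x,\varepsilon)$ meets $B(e,\delta)$ for all $x\in U$ and $e\in E$.*

**Proof** Given $U_{n-1}$ and $e_1,\dots,e_{n-1}$, choose, if possible, $(x_n,e_n)\in\Omega_u(\varepsilon)$ with $x_n\in U_{n-1}$ and $d(e_n,e_i)\ge\delta$ for all $i<n$. This is possible for $n=1$. By Lemma 1 there is an open $U_n\ni x_n$, with $\overline{U_n}\subset U_{n-1}$ and $\operatorname{diam}U_n\le\delta/n$, such that $Q_u(x,\varepsilon)$ meets $B(e_n,\delta/3)$ for every $x\in U_n$.

Suppose that the process never stops. Then $x_n$ converges to a point $x_*\in\bigcap_nU_n$, and $v_u(x_*)\ge V_u-\varepsilon$ because $v_u$ is usc. The set $Q_u(x_*,\varepsilon)$ meets every $B(e_n,\delta/3)$, so it is not totally bounded. This contradicts tightness.

Hence there is a last step $n$. Take $U=U_n$ and $E=\{e_1,\dots,e_n\}$. ∎

We can now prove the generic variational principle.

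**Theorem 1** *Let $X,Y$ be complete metric spaces and let $(f,K)$ be admissible.*

(a) *For generic $u\in\mathcal J$, the problem $(P_u)$ is compactly well-posed.*

(b) *If $K$ has compact images, the same holds for generic $u\in\mathcal S$.*

(c) *If $X$ is scattered, then well-posedness is generic in both $\mathcal J$ and $\mathcal S$.*

**Proof** For (a) and (b), by Lemma 3 and Baire's theorem it suffices to show that each $\mathcal G_\delta$ is dense. Fix $u\in\mathcal P$ and $0<\varepsilon<\delta/3$.

If $u$ is not $\varepsilon$-tight, which cannot happen in case (b), Lemmas 5 and 4 give a point of $\overline{\mathcal W_\delta}\subset\overline{\mathcal G_\delta}$ within $6\varepsilon$ of $u$.

If $u$ is $\varepsilon$-tight, take $U$ and $E$ from Lemma 6 with $U_0=X$. Apply Lemma 2 at a point of $U\cap A_u(\varepsilon)$. We obtain $w\in\mathcal P$ and $0<\eta<\varepsilon$ such that

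$$\|w-u\|\le\varepsilon,\qquad w\le u,\qquad V_w>V_u-\varepsilon,\qquad \Omega_w(\eta)\subset\Omega_u(\varepsilon)\cap(U\times Y).$$

Conditions 1 and 2 for $w$ follow at once. For $x\in A_w(\eta)$ and $e\in E$, Lemma 6(b) gives $y\in Kx\cap B(e,\delta)$ with

$$f_w(x,y)\le f_u(x,y)<V_u+\varepsilon<V_w+2\varepsilon<V_w+\delta-\eta.$$

So $w\in\mathcal G_\delta$, and density follows.

For (c), fix $u\in\mathcal P$ and $\varepsilon>0$. Choose an open $U$ that meets $A_u(\varepsilon)$ in exactly one point. Lemma 2 gives $w$ within $\varepsilon$ of $u$ for which some $A_w(\eta)$ is a singleton. By Lemma 4 every $\mathcal W_\delta$ is dense, and Lemma 3 applies. ∎

The next result identifies the spaces on which part (a) has a separable counterpart.

**Theorem 2** *For complete metric spaces $X,Y$, the following are equivalent:*

(a) *for every admissible pair, $(P_u)$ has a solution for generic $u\in\mathcal S$;*

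(b) *$X$ is scattered or $Y$ is compact.*

*If (b) fails, there is an admissible pair with $f$ real-valued and continuous and $K\equiv Y$, such that $S(u)=\emptyset$ for generic $u\in\mathcal S$.*

**Proof** Theorem 1 shows that (b) implies (a). Suppose that (b) fails. Take $\Delta=D^{\mathbb N}\subset X$, a continuous surjection $\pi:D\to[0,1]$, and a $5\rho$-separated sequence $(z_n)$ in $Y$ with associated bumps $h_n$. There are continuous functions $a_n:X\to[0,\infty)$ with

$$a_n(x)=n\,\pi(x(n))\quad(x\in\Delta),\qquad a_n(x)\ge n\,d(x,\Delta)\quad(x\in X).$$

Indeed, add $n\,d(\cdot,\Delta)$ to a nonnegative Tietze extension. Define

$$f(x,y)=-\sum_n a_n(x)h_n(y),\qquad K\equiv Y.$$

Then $f$ is continuous and $v_0=-\sup_na_n$. Thus $v_0=-\infty$ off $\Delta$ and $V_0=0$, so the pair is admissible.

For $j\ge1$ put $T_j=\bigcup_{n>j}B(z_n,2\rho)$ and

$$\mathcal H_j=\{u\in\mathcal S:\Omega_u(\eta)\subset X\times T_j\text{ for some }\eta>0\}.$$

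These sets are open by (1). Since $\bigcap_jT_j=\emptyset$, no $u\in\bigcap_j\mathcal H_j$ has a solution. It remains to show that $\mathcal H_j$ is dense.

Fix $u=(q,p)$, $\varepsilon>0$ and $\bar x\in A_u(\varepsilon)\subset\Delta$. Choose $c$ with $V_u-\varepsilon<c<v_u(\bar x)$. The function

$$m(x)=\inf_{y\notin T_j}f_u(x,y)=q(x)+\inf_{y\notin T_j}\Big\{p(y)-\sum_{n\le j}a_n(x)h_n(y)\Big\}$$

is finite and continuous, and $m(\bar x)\ge v_u(\bar x)>c$. For $t\in[0,n]$ put

$$\psi_n(t)=q(\bar x)+\inf_{y\in Y}\Big\{p(y)-th_n(y)-\sum_{k\ne n}a_k(\bar x)h_k(y)\Big\}.$$

This is a finite 1-Lipschitz function with $\psi_n(a_n(\bar x))=v_u(\bar x)>c$ and $\psi_n(n)\le\|u\|-n$. For all large $n$, therefore, $\psi_n(t_n)=c$ for some $t_n\in[0,n]$.

Change only the $n$-th coordinate of $\bar x$ to obtain $x_n\in\Delta$ with $a_n(x_n)=t_n$. Then $x_n\to\bar x$, and

$$v_u(x_n)=c+q(x_n)-q(\bar x)\to c,\qquad m(x_n)\to m(\bar x)>c.$$

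Fix $n$ so large that $x_n\in A_u(\varepsilon)$ and $m(x_n)>v_u(x_n)$. Since $m-v_u$ is lsc, it exceeds some $\gamma>0$ on an open neighbourhood $U$ of $x_n$.

Lemma 2 gives $w\in\mathcal S$ within $\varepsilon$ of $u$ and $\eta<\gamma/2$ such that every $(x,y)\in\Omega_w(\eta)$ satisfies $f_u(x,y)<v_u(x)+2\eta<m(x)$. This forces $y\in T_j$. Hence $w\in\mathcal H_j$. ∎

## 4 Generic well-posedness

Theorem 1 makes the leader's choice unique. We now show that the follower's reply need not be, even generically. The following observation is immediate from the definitions.

(O) *If $(P_u)$ is compactly well-posed, $F\subset Y$ is closed, and every $\Omega_u(\varepsilon)$ meets $X\times F$, then $S(u)$ meets $X\times F$.*

The function $g$ in the next proof is a familiar one in the theory of complete Erdős space and the Lelek fan, which goes back to [3] and [10].

**Theorem 3** *Let $X,Y$ be complete metric spaces and let $\mathcal P$ be $\mathcal J$ or $\mathcal S$. Well-posedness is generic in $\mathcal P$ for every admissible pair if and only if $X$ is scattered or $Y$ is a singleton.*

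*Moreover, let $X$ be non-scattered and let $R\subset Y$ be a finite set with at least two points. There is an admissible pair with $K\equiv R$ such that $(P_u)$ is well-posed for no $u\in\mathcal P$, and $S(u)$ has the form $\{x_u\}\times R$ for generic $u\in\mathcal P$.*

**Proof** Sufficiency follows from Theorem 1, so only the last assertion needs proof. Let $R=\{y_1,\dots,y_m\}$ and $\Delta=D^m\subset X$. Define a usc function $g:D\to[-\infty,0]$ by

$$g(s)=-\sum_n s_n/n.$$

Every nonnegative number is the sum of a subseries of any tail of the harmonic series. Keeping the first $k$ digits of $s$ and choosing the rest suitably, we obtain:

$$\text{if } t\in\mathbb R \text{ and } t\le g(s),\text{ there are } s^k\to s \text{ with } g(s^k)=t.\tag{2}$$

Put $\gamma_i(x)=\exp g(x(i))$ on $\Delta$ and $\gamma_i=0$ off $\Delta$. These functions are nonnegative and usc. Choose continuous $\beta_i:Y\to[0,1]$ with $\beta_i(y_i)=1$ and $\beta_i(y_j)=0$ for $j\ne i$. With $\log0=-\infty$, set

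$$f(x,y)=\log\sum_{i=1}^m\gamma_i(x)\beta_i(y),\qquad K\equiv R.$$

Then $f$ is usc and continuous in $y$. We have $f(x,y_i)=g(x(i))$ on $\Delta$ and $f=-\infty$ off $\Delta\times Y$. Hence $V_0=0$ and the pair is admissible.

Let $u\in\mathcal P$, $\varepsilon>0$, $\bar x\in A_u(\varepsilon)$ and $c=v_u(\bar x)$. Then $\bar x\in\Delta$ and $c-u(\bar x,y_i)\le g(\bar x(i))$ for each $i$. By (2) there are $x_k\to\bar x$ in $\Delta$ with

$$g(x_k(i))=c-u(\bar x,y_i),\qquad i=1,\dots,m.$$

So $f_u(x_k,y_i)\to c$ for every $i$, and $\{x_k\}\times R\subset\Omega_u(\varepsilon)$ for large $k$.

By (O), whenever $(P_u)$ is compactly well-posed its solution set is $\{x_u\}\times R$. This excludes well-posedness for every $u$, and by Theorem 1 it describes $S(u)$ for generic $u$. ∎

Infinite values serve only to handle all perturbations at once. The bounded function $\max\{f,-r\}$, $r>0$, is admissible with the same $K$. For $\|u\|<r/2$ and small $\varepsilon$, it has the same sets $\Omega_u(\varepsilon)$.

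For continuous objective functions, the answer depends on the dimension of $Y$. Here *zero-dimensional* means having a base of clopen sets, and continuity is understood with values in $[-\infty,+\infty]$.

**Proposition 1** *Let $(f,K)$ be admissible, $f$ continuous and $Y$ zero-dimensional. Then well-posedness is generic in $\mathcal J$. If $Y$ is also compact, it is generic in $\mathcal S$.*

**Proof** Fix $u\in\mathcal P$ and $\varepsilon,\delta>0$. By Lemma 3 it suffices to find a point of $\overline{\mathcal W_\delta}$ within $12\varepsilon$ of $u$. If $u$ is not $2\varepsilon$-tight, then $Y$ is not compact, so $\mathcal P=\mathcal J$, and Lemmas 5 and 4 provide such a point. Assume then that $u$ is $2\varepsilon$-tight, and hence $\varepsilon$-tight. Write $V=V_u$, $A=A_u(\varepsilon)$ and $Q(x)=Q_u(x,\varepsilon)$.

*Step 1.* We find an open set $U$ meeting $A$ and a clopen set $M\subset Y$ such that

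$$|f_u-V|<2\varepsilon\ \text{ on }U\times M,\qquad Q(x)\subset M\ \text{ for }x\in U\cap A.\tag{3}$$

Apply Lemma 6 repeatedly, with $1/k$ in place of $\delta$, to get open sets $U_k$ meeting $A$ with $\overline{U_{k+1}}\subset U_k$. Their common point $x_*$ satisfies $v_u(x_*)\ge V-\varepsilon$. Thus $Z_*=\overline{Q(x_*)}$ is compact, and $|f_u-V|\le\varepsilon$ on $\{x_*\}\times Z_*$.

By continuity and compactness there is a clopen $M\supset Z_*$ such that $|f_u-V|<2\varepsilon$ on $U_k\times M$ for all large $k$. By (a) and (b) of Lemma 6, for $x\in U_k\cap A$ the set $Q(x)$ lies in the $2/k$-neighbourhood of $Z_*$. So $U=U_k$ satisfies (3) when $k$ is large.

*Step 2.* Choose $x_0\in U\cap A$ and $c$ with $V-\varepsilon<c<v_u(x_0)$. The closed set $Z=Kx_0\cap M$ contains $Q(x_0)$ and is contained in $Q_u(x_0,2\varepsilon)$, so it is nonempty and compact. Hence there are a clopen $N$ with $Z\subset N\subset M$ and an open $U'$ with $x_0\in U'\subset U$, such that $f_u>c$ on $U'\times N$.

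Choose a clopen $N_0\subset N$ that meets $Z$ and has diameter less than $\delta$. Define a continuous function $\varphi$ on $M$ by

$$\varphi=V\ \text{ on }N_0,\qquad \varphi=V+\varepsilon\ \text{ on }N\setminus N_0,\qquad \varphi=V-\varepsilon\ \text{ on }M\setminus N.$$

If $\mathcal P=\mathcal J$, take a continuous $\beta:X\to[0,1]$ that equals $1$ near $x_0$ and has closed support inside $U$. Put $w=u+\beta(x)(\varphi(y)-f_u(x,y))$ on $U\times M$, and $w=u$ elsewhere.

If $\mathcal P=\mathcal S$, put $w=u+p$, where $p=\varphi-f_u(x_0,\cdot)$ on $M$ and $p=0$ off $M$.

In both cases $w\in\mathcal P$, $\|w-u\|\le3\varepsilon$, $f_w=f_u$ off $X\times M$, and $f_w(x_0,\cdot)=\varphi$ on $M$. Together with (3), this gives $v_w(x_0)=V$. Moreover, $x_0$ has an open neighbourhood $U''\subset U'$ of diameter less than $\delta$ such that

$$|f_w(x,y)-\varphi(y)|<\varepsilon/4\ \text{ on }U''\times M,\qquad v_w<V+\varepsilon/4\ \text{ on }U''.$$

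The first inequality uses compactness of $M$ in the separable case. The second follows from Lemma 1.

*Step 3.* Since $V_w\le V+3\varepsilon$, we have $x_0\in A_w(4\varepsilon)$. Lemma 2 gives $w'\in\mathcal P$ within $4\varepsilon$ of $w$ and $\eta<\varepsilon/4$ such that every $(x,y)\in\Omega_{w'}(\eta)$ satisfies

$$x\in U'',\qquad v_w(x)>V-\varepsilon/4,\qquad f_w(x,y)<V+3\varepsilon/4.$$

For such a couple, the middle inequality shows that $Kx$ misses $M\setminus N$. Now $f_u(x,\cdot)>c$ on $N$, and $f_u(x,\cdot)=f_w(x,\cdot)>V-\varepsilon/4$ on $Kx\setminus M$. Hence $x\in A$.

By (3), it follows that $f_w(x,\cdot)\ge V+\varepsilon$ on $Kx\setminus M$. Also $f_w(x,\cdot)>V+3\varepsilon/4$ on $N\setminus N_0$. The only remaining possibility is $y\in N_0$. Thus $\Omega_{w'}(\eta)\subset U''\times N_0$, so $w'\in\mathcal W_\delta$, and $\|w'-u\|\le7\varepsilon$. ∎

**Proposition 2** *Suppose that $X$ is not scattered and that $Y$ contains a compact connected set $L$ with more than one point. There is an lsc mapping $K$ with nonempty compact images such that, for $f\equiv0$, each of $\mathcal J$ and $\mathcal S$ contains an open ball in which no $u$ gives a well-posed problem. For generic $u$ in this ball, $(P_u)$ has at least two solutions.*

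**Proof** By the boundary bumping theorem [11, Chapter V], $L$ contains disjoint compact connected sets $L_1,L_2$, each with more than one point. Choose a continuous $p_0:Y\to[-1,1]$ with $p_0(L_1)=p_0(L_2)=[-1,1]$, and $b\in L$ with $p_0(b)=0$. Take $\Delta=D^{\mathbb N}\subset X$ and a continuous surjection $\pi:D\to L$. Put

$$Kx=\overline{\{b,\pi(x(1)),\pi(x(2)),\dots\}}\quad(x\in\Delta),\qquad Kx=L\quad(x\notin\Delta).$$

If an open set $W$ meets $L$, then $\{x:Kx\cap W=\emptyset\}$ is a closed subset of $\Delta$. So $K$ is lsc.

Let $u\in\mathcal P$ satisfy $|u(x,y)-p_0(y)|\le1/4$ everywhere. Every image of $K$ contains $b$ and some image equals $\{b\}$, so $|V_u|\le1/4$. Off $\Delta$ we have $v_u\le-3/4$.

Take $0<\varepsilon<1/4$, $\bar x\in A_u(\varepsilon)$ and $c=v_u(\bar x)$. Then $-1/2<c\le1/4$ and $\bar x\in\Delta$. By connectedness there are $y_i\in L_i$ with $u(\bar x,y_i)=c$, for $i=1,2$. Replace the coordinates $n$ and $n+1$ of $\bar x$ by $\pi$-preimages of $y_1$ and $y_2$. The resulting points $x_n$ converge to $\bar x$, and

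$$\{y_1,y_2\}\subset Kx_n\subset K\bar x\cup\{y_1,y_2\}.$$

Since $u(x_n,\cdot)\to u(\bar x,\cdot)$ uniformly on $L$, both $v_u(x_n)$ and $u(x_n,y_i)$ tend to $c$. Hence $\Omega_u(\varepsilon)$ meets both $X\times L_1$ and $X\times L_2$. The conclusions follow from (O) and Theorem 1. ∎

**Theorem 4** *Let $X,Y$ be complete metric spaces.*

(a) *Well-posedness is generic in $\mathcal S$ for every admissible pair with continuous $f$ if and only if $X$ is scattered or $Y$ is compact and zero-dimensional.*

(b) *Let $Y$ be $\sigma$-compact. Well-posedness is generic in $\mathcal J$ for every admissible pair with continuous $f$ if and only if $X$ is scattered or $Y$ is zero-dimensional.*

**Proof** Sufficiency is given by Theorem 1(c) and Proposition 1. For necessity, let $X$ be non-scattered. In case (a), Theorem 2 shows that $Y$ is compact. In both cases, Proposition 2 shows that all compact connected subsets of $Y$ are singletons.

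We finish with two classical facts [2, Chapter 1]. A compact metric space whose components are singletons is zero-dimensional. A separable metric space that is a countable union of closed zero-dimensional subsets is zero-dimensional. ∎

We do not determine the exact condition in (b) for spaces that are not $\sigma$-compact. Propositions 1 and 2 still give a sufficient and a necessary condition there.

The three constructions also show that none of the additional hypotheses on $f$ and $K$ in [7, Theorem 3.3] can simply be deleted. The example in Theorem 2 lacks only compactness of the images, that in Theorem 3 only continuity of $f$, and that in Proposition 2 only upper semicontinuity of $K$. The graph of $K$ is completely metrizable in each case: it is the zero set of the nonnegative usc function $d(y,Kx)$, hence a $G_\delta$-set.

Finally, Theorem 1(a) does not extend to the completely regular setting of [6], even for compact $X$.

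**Example 1** Let $\Gamma$ be uncountable, $X=[0,1]^{\Gamma\times\mathbb N}$, $Y=\mathbb N$ and $K\equiv Y$. Put

$$a_n(x)=n\sup_{\alpha\in\Gamma}x(\alpha,n),\qquad f(x,k)=-\sum_{n\le k}a_n(x).$$

The $a_n$ are lsc and $V_0=0$, so (A1)–(A4) hold. We claim that $S(u)=\emptyset$ for generic $u\in\mathcal J$. Formula (1) and Lemma 2 hold for completely regular spaces with the same proofs. It therefore suffices to prove density of the open sets

$$\mathcal H_j=\{u\in\mathcal J:\Omega_u(\eta)\subset X\times\{k:k>j\}\text{ for some }\eta>0\}.$$

Fix $u$, $\varepsilon>0$, $\bar x\in A_u(\varepsilon)$ and $V_u-\varepsilon<c<v_u(\bar x)$. Choose $n>j$ with $\|u\|-n<c$. By the Stone–Weierstrass theorem, $u$ depends on only countably many coordinates of $x$. So it is independent of some coordinate $(\alpha,n)$.

Increase that coordinate of $\bar x$ continuously to $1$. The values $f_u(\cdot,k)$ with $k<n$ do not change. Those with $k\ge n$ decrease by a common, continuously varying amount, and at the end $f_u(\cdot,n)<c$. Thus we pass a point $x_0$ with $v_u(x_0)=c$, and for some $k\ge n$,

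$$f_u(x_0,k)<v_u(\bar x)\le\min_{i\le j}f_u(x_0,i).$$

For $i\le j$ the differences $f_u(\cdot,i)-f_u(\cdot,k)$ are lsc. They therefore all exceed a fixed positive number on a neighbourhood of $x_0\in A_u(\varepsilon)$. Lemma 2 now gives an element of $\mathcal H_j$ within $\varepsilon$ of $u$. ∎
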